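\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Ea}{\mathsf E}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\LARGE Interlaced Mixing and Exponential Inequalities for U-Statistics:\\
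A Characterization for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds the mixing condition that is necessary and sufficient for a Markov chain to satisfy Bernstein's inequality for U-statistics of a given order $r$. The inequality is taken in Laplace-transform form and around the mean, over all bounded, possibly time-dependent kernels and all finite sets of observation times. The condition is the decay of the maximal correlation between two distant sets of times that alternate at most $r$ times. These conditions are all different: for every $r$, there is a stationary chain that satisfies Bernstein's inequality up to order $r$ and violates the weak law of large numbers at order $r+1$. For $\rho^*$-mixing chains the inequality holds at all orders, with effective sample size proportional to $T/r$ as for $T$ independent observations. The main tool is a replacement for Hoeffding's decoupling, which writes a U-statistic as an average of sums along the level sets of a random Lipschitz function. It also gives a bound with logarithmic losses for non-Markov series whose interlaced strong mixing coefficients decay exponentially. Applications to contractive nonlinear autoregressions in high dimensions are discussed.
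\end{abstract}

\section{Introduction}

Let $\{X_t\}_{t\in\Z}$ be a time series in a standard Borel space, observed on a set $W\subset\Z$ of $T$ times. Fix $1\le r\le T$. For each $r$-element set $S\subset W$, let $h_S$ be a measurable function of $X_S:=(X_t)_{t\in S}$ with $|h_S|\le M$. We study the U-statistic of order $r$ and its variance parameter,
\begin{equation}\label{eq:U}
U:=\binom Tr^{-1}\sum_{S\subset W,\,|S|=r}h_S(X_S),\qquad
\sigma^2:=\binom Tr^{-1}\sum_{S\subset W,\,|S|=r}\Var h_S(X_S).
\end{equation}
In the classical case, $W=\{1,\dots,T\}$, the data have a common law $\mu$, and all $h_S$ equal one symmetric kernel $h$. Then $U$ estimates $\theta(h):=\int h\,d\mu^{\otimes r}$. The error $U-\theta(h)$ is the sum of a bias and the fluctuation $U-\E U$, and this paper is mainly about the fluctuation.

The following two propositions are the benchmarks. The first concerns independent data and any order. The second concerns dependent data and order one.

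\begin{proposition}[\citealp{hoeffding48,hoeffding63}]\label{prop:H}
In the classical case with independent data, $\Var U\le r\sigma^2/T$, and for $x>0$,
\[
\P(|U-\E U|\ge x)\le2\exp\Big(-\frac{\lfloor T/r\rfloor x^2}{2\sigma^2+4Mx/3}\Big).
\]
\end{proposition}

\begin{proposition}[\citealp{mpr}, Theorem 1]\label{prop:MPR}
Let $F_1,F_2,\dots$ be centered, with $|F_j|\le b$ and strong mixing coefficients $\alpha(k)\le e^{-\gamma k}$ for all $k\ge1$. There is $C$, depending only on $\gamma>0$, such that for $n\ge4$ and $0<\lambda<(Cb\log n\log\log n)^{-1}$,
\[
\log\E e^{\lambda(F_1+\dots+F_n)}\le\frac{C\lambda^2nb^2}{1-C\lambda b\log n\log\log n}.
\]
\end{proposition}

For dependent data and $r\ge2$, several sufficient conditions are known.
\begin{itemize}
\item \citet{han}, the starting point of this paper, extended Proposition \ref{prop:MPR} to arbitrary bounded kernels. His Assumption (A2) asks that the series remain exponentially $\alpha$-mixing, uniformly, after conditioning on up to $r-1$ earlier observations.
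\item \citet{borisov} and \citet{shen} treated kernels that have suitable orthogonal or Fourier expansions. \citet{duchemin} treated order two for uniformly ergodic Markov chains with a dominated transition kernel.
\item Bounded differences inequalities cover uniformly ergodic chains \citep{marton,paulin} and geometrically ergodic chains \citep{dg}. They do not involve $\sigma^2$. Their constants come from convergence in total variation, which typically slows down as the dimension grows.
\end{itemize}
For $r=1$, in contrast, an absolute spectral gap already gives Bernstein's inequality for a stationary chain \citep{lezaud,paulin,jiang}. \citet{han} argued that higher orders should be more sensitive to dependence. This leaves a basic question: what does order $r$ actually require?

The technical obstacle was also pointed out by \citet{han}. Hoeffding's proof permutes the data and writes $U$ as an average of sample means over disjoint index sets $S_1,S_2,\dots$. In a time series, disjoint sets may contain neighboring times, so the terms of these means have no usable mixing structure.

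This paper repairs that step. We show that the index sets can be placed on the successive level sets of a random $1$-Lipschitz function, with the number of levels still of order $T/r$. Sets on levels $i$ and $j$ are then at distance at least $|i-j|$. The observations on successive levels form a new time series, which is a Markov chain if the original one is. Its past and its future occupy interlaced sets of times, so the relevant mixing coefficients are interlaced ones.

For Markov chains, we prove that the coefficient with $r$ alternations characterizes Bernstein's inequality for the statistics \eqref{eq:U} of order $r$. We also prove that every additional order is a strictly stronger requirement. To our knowledge, no necessary and sufficient condition was available for any $r\ge2$. We close with an application to high dimensional inference.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\Z_n=\Z/n\Z$, $\sd=\sqrt{\Var}$ and $\sign(0)=0$. The norm of $L^2(\P)$ is $\|\cdot\|_2$, and $|\cdot|$ is the Euclidean norm or the cardinality of a set. Stationarity is assumed only where stated, and Markov chains may be time-inhomogeneous. A series indexed by an interval is extended to $\Z$ by a constant.

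\section{Main results}

For random elements $Y$ and $Z$, let
\[
\alpha(Y,Z):=\sup_{E,F}|\P(Y\in E,Z\in F)-\P(Y\in E)\P(Z\in F)|,\qquad
\rho(Y,Z):=\sup_{f,g}|\Cov(f(Y),g(Z))|,
\]
where $f(Y)$ and $g(Z)$ have variance at most one.

Let $A,B\subset\Z$ be finite, nonempty and disjoint. List $A\cup B$ in increasing order and split the list into \emph{runs} $I_0<I_1<\dots<I_k$, the maximal strings taken from the same set. We call $\alt(A,B):=k$ the number of \emph{alternations}. The $k$ open intervals between successive runs are the \emph{switching gaps}. For $r\in\N\cup\{\infty\}$ and $n\ge1$, define
\begin{equation}\label{eq:rho}
\rho_r(n):=\sup\{\rho(X_A,X_B):\ \dist(A,B)\ge n,\ \alt(A,B)\le r\},
\end{equation}
and define $\alpha_r(n)$ in the same way. Thus $\alpha_1$ and $\rho_1$ are the usual mixing coefficients, and $\rho_\infty$ is the interlaced coefficient $\rho^*$ \citep{bradley05}. Finally, let
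\[
\tau_r:=\inf\{n\ge1:\rho_r(n)\le1/2\},\qquad\text{so that}\quad\tau_1\le\tau_2\le\dots\le\tau_\infty\le\infty.
\]

\subsection{Main theorems}

The first theorem extends Proposition \ref{prop:H} to Markov chains.

\begin{theorem}[Bernstein's inequality]\label{thm:bern}
Let $\{X_t\}$ be a Markov chain with $\tau_r<\infty$, and put
\[
m:=\frac{T}{\min\{r^2\tau_r,\ 33\,r\,\tau_\infty\}}.
\]
Every statistic \eqref{eq:U} satisfies
\begin{equation}\label{eq:laplace}
\log\E e^{\lambda(U-\E U)}\le\frac{4\lambda^2\sigma^2}{m}\qquad\text{for }|\lambda|\le\frac m{16M}.
\end{equation}
Consequently, for $x>0$,
\begin{equation}\label{eq:tail}
\P(|U-\E U|\ge x)\le2\exp\Big(-\frac{mx^2}{16(\sigma^2+2Mx)}\Big).
\end{equation}
\end{theorem}

The second theorem shows that the hypothesis is necessary. Its last part concerns \emph{separated $r$-sample statistics}. For these, take windows $W_1<\dots<W_r$ of $n$ consecutive times each, at mutual distance at least $n$. Then define $U$ and $\sigma^2$ as in \eqref{eq:U}, but averaging over the $n^r$ sets $S$ that have one point in each window.

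\begin{theorem}[Characterization]\label{thm:char}
Let $\{X_t\}$ be a Markov chain.
\begin{enumerate}
\item[(i)] For each $r\in\N$, the following are equivalent. In (c) and (d), $U$ ranges over all statistics \eqref{eq:U} of order $r$, with arbitrary $W$ and arbitrary bounded kernels $h_S$.
\begin{enumerate}
\item[(a)] $\rho_r(n)<1$ for some $n$.
\item[(b)] $\rho_r(n)\to0$ exponentially fast.
\item[(c)] There is $K$ such that $\log\E e^{\lambda(U-\E U)}\le K\lambda^2\sigma^2/T$ whenever $|\lambda|M\le T/K$.
\item[(d)] There is $K$ such that $\Var U\le K\sigma^2/T$.
\end{enumerate}
\item[(ii)] If $K\ge1$ and $\Var U\le Kr\sigma^2/T$ for all statistics \eqref{eq:U} of all orders $r$, then $\tau_k\le8K\log(2ek)+2$ for every $k\in\N$.
\item[(iii)] We have $\tau_\infty<\infty$ if and only if there is $K$ such that $\Var U\le K\sigma^2/n$ for all separated $r$-sample statistics, for all $r$ and $n$. In that case these statistics satisfy \eqref{eq:laplace} and \eqref{eq:tail} with $m=n/(2\tau_\infty)$.
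\end{enumerate}
\end{theorem}

In particular, at each order, a variance bound implies the full exponential inequality. The third theorem shows that no order implies the next, even in a very weak form.

\begin{theorem}[Strict hierarchy]\label{thm:hier}
For every $r\in\N$, there are a strictly stationary Markov chain on $\{-1,1\}^\N$ and a symmetric Borel kernel $h$ of order $r+1$, with $|h|\le1$, such that:
\begin{enumerate}
\item[(i)] $\rho_r(n)\le2^{1-n}$ for all $n$. Hence all statistics \eqref{eq:U} of order at most $r$ satisfy \eqref{eq:tail} with $m=T/(2r^2)$.
\item[(ii)] The U-statistic $U_T$ of $X_1,\dots,X_T$ with kernel $h$ has $\E U_T=\theta(h)=0$, but $\liminf_{T\to\infty}\Var U_T>0$. In particular, $U_T$ does not converge to $\theta(h)$ in probability.
\end{enumerate}
\end{theorem}

Without the Markov property, the same method gives a bound of the form obtained by \citet{han}. It involves no conditioning, and its dependence on $r$ is explicit.

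\begin{theorem}[General time series]\label{thm:general}
Let $\gamma>0$. Suppose either that $\alpha_r(n)\le e^{-\gamma n}$ for all $n\ge1$ and $m=T/r^2$, or that $\alpha_\infty(n)\le e^{-\gamma n}$ for all $n\ge1$ and $m=T/r$. There is $c>0$, depending only on $\gamma$, such that every statistic \eqref{eq:U} satisfies, for $x>0$,
\[
\P(|U-\E U|\ge x)\le2\exp\Big(-\frac{c\,mx^2}{M^2+Mx\log(4T)\log\log(4T)}\Big).
\]
\end{theorem}

Since $\alpha_r\le1/4$, a bound $Ce^{-\gamma n}$ can be put in the required form by decreasing $\gamma$. We add two remarks on the scope of the theorems.

\begin{remark}
The proofs of necessity use the Markov property, time-dependent kernels, and sets $W$ with gaps. The counterexample in Theorem \ref{thm:hier} is a classical U-statistic. For one-sample statistics with a constant that is uniform in the order, a gap remains: $\tau_k=O(1)$ is sufficient, while we prove only that $\tau_k=O(\log k)$ is necessary. Also, like Proposition \ref{prop:H}, our bounds do not capture the faster rates of degenerate kernels, which are the subject of \citet{borisov}, \citet{shen} and \citet{duchemin}.
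\end{remark}

\begin{remark}
The closest earlier examples known to us are those of \citet{aaronson}, who showed that the law of large numbers for U-statistics can fail for stationary ergodic data, and \citet{bradley01}, who constructed a $\rho$-mixing chain that is not $\rho^*$-mixing. Theorem \ref{thm:hier} separates all consecutive orders, and the failure is not caused by bias. Its case $r=1$ shows that exponential $\rho$-mixing alone gives no concentration at order two.
\end{remark}

\subsection{Discussion of the interlaced conditions}\label{sec:discuss}

We first relate \eqref{eq:rho} to conditional mixing. For a Markov chain, let $\bar\rho(n)$ be the least constant that bounds $\rho(X_j,X_t)$ for all $t\ge j+n$, both under $\P$ and, almost surely, under $\P(\cdot\mid X_s)$ for every $s<j$. Define $\bar\alpha(n)$ likewise. For Markov chains and $r\ge2$, Assumption (A2) of \citet{han} amounts to exponential decay of $\bar\alpha$.

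\begin{proposition}\label{prop:cond}
Every Markov chain satisfies $\rho_\infty(n)\le2\bar\rho(n)$ and $\alpha_r(n)\le2r\bar\alpha(n)$.
\end{proposition}

\begin{example}[$\phi$-mixing chains]
Almost surely, $\P(X_t\in\cdot\mid X_j)$ and $\P(X_t\in\cdot\mid X_s)$ are both within $\phi(n)$ of the law of $X_t$ in total variation. The classical inequality $\rho\le2\sqrt\phi$ \citep[see][]{bradley05} therefore gives $\bar\rho(n)\le2\sqrt{2\phi(n)}$. So every $\phi$-mixing Markov chain is $\rho^*$-mixing; \citet{bradley97} proved this for lower $\psi$-mixing chains. For a uniformly ergodic chain, $\tau_\infty$ is thus at most a universal multiple of the mixing time. Compared with the bounded differences inequality, \eqref{eq:tail} then replaces $r^2M^2$ by $r(\sigma^2+Mx)$.
\end{example}

\begin{example}[$\beta$-mixing series]
Split off the runs one at a time. Both the law of $(X_A,X_B)$ and the product of its two marginals are then seen to be within $r\beta(n)$ of the product of the laws of the runs. Hence $\alpha_r(n)\le2r\beta(n)$, and Theorem \ref{thm:general} covers exponentially $\beta$-mixing series at each fixed order.
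\end{example}

\begin{example}[Gaussian copula series]
Let $\{X_t\}$ be Gaussian in $\R^p$. Suppose $\Cov(X_A)\succeq c_0I$ for every finite $A$, and $\|\Cov(X_s,X_t)\|_{\rm op}\le\Gamma(|t-s|)$. Gaussian maximal correlations are attained by linear functions \citep{kr}, so the Schur test gives $\alpha_\infty(n)\le\rho_\infty(n)\le2c_0^{-1}\sum_{k\ge n}\Gamma(k)$. This bound is free of $p$, and it survives any measurable transformation of each $X_t$.
\end{example}

\subsection{Applications to high-dimensional inference}

Consider the stationary solution in $\R^p$ of
\begin{equation}\label{eq:AR}
X_t=F(X_{t-1})+\xi_t,
\end{equation}
with i.i.d.\ innovations, under two assumptions.
\begin{itemize}
\item {\bf Assumption (B1).} $|F(x)-F(y)|\le a|x-y|$ for all $x,y$, where $0<a<1$.
\item {\bf Assumption (B2).} $\xi_0$ satisfies the Poincar\'e inequality $\Var f(\xi_0)\le\kappa\E|\nabla f(\xi_0)|^2$ for Lipschitz $f$. It has a positive $C^1$ density $q$ with Fisher information $\int\nabla q\nabla q^{\sf T}/q\preceq JI$.
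\end{itemize}
If $\xi_0$ has i.i.d.\ coordinates, for instance Gaussian or logistic ones, then $\kappa$ and $J$ are those of one coordinate.

\begin{proposition}\label{prop:AR}
Under {\bf (B1)} and {\bf (B2)},
\[
\rho_\infty(n)\le2\sqrt{\kappa J}\,a^n\qquad\text{and}\qquad\beta(n)\le a^n\sqrt{p\kappa J/(1-a^2)}.
\]
\end{proposition}

Hence the fluctuation bound is free of the dimension, which enters only through a bias of order $\log p/T$.

\begin{corollary}\label{cor:AR}
Assume {\bf (B1)} and {\bf (B2)}. Let $h_1,\dots,h_N$ be symmetric kernels of order $r$, bounded by $M$. Suppose that their U-statistics $U(h_i)$ on $[T]$ have variance parameters at most $\sigma^2$. For $u>0$, with probability at least $1-2Ne^{-u}$,
\[
\max_{i\le N}|U(h_i)-\theta(h_i)|\le C\Big(\sigma\sqrt{\frac{ru}T}+\frac{Mru}T+\frac{Mr^2\log(ep)}T\Big),
\]
where $C$ depends only on $a$ and $\kappa J$.
\end{corollary}

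\begin{proof}
The first two terms come from \eqref{eq:tail}, Proposition \ref{prop:AR} and a union bound. For the bias we argue as in \citet{yoshihara}. If $S=\{s_1<\dots<s_r\}$, then $|\E h(X_S)-\theta(h)|\le2M\sum_{i<r}\beta(s_{i+1}-s_i)$. For a uniformly chosen $S$,
\begin{equation}\label{eq:gap}
\P(s_{i+1}-s_i=d)=\binom{T-d}{r-1}\Big/\binom Tr\le\frac rT.
\end{equation}
So the bias is at most $2Mr^2T^{-1}\sum_n\beta(n)$. By Proposition \ref{prop:AR} and $\beta\le1$, the sum is at most $C\log(ep)$.
\end{proof}

\begin{example}[Rank correlation matrices]
The entries of the Kendall's tau matrix are bounded U-statistics of order two. Those of the Spearman's rho matrix are, up to $O(1/T)$, bounded U-statistics of order three \citep{hoeffding48}. For fixed $a$ and $\kappa J$, both matrices therefore have maximal entrywise error $O_P(\sqrt{\log(ep)/T})$, with no restriction on the growth of $p$. The same holds for the multivariate Kendall's tau, whose kernel $(x-y)(x-y)^{\sf T}/|x-y|^2$ involves all $p$ coordinates in every entry.
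\end{example}

\section{Proofs}

The upper bounds have two steps. The first is a combinatorial decomposition of $U$ that does not involve the law of the data. The second applies an inequality for sums to each piece. We then prove necessity and construct the counterexamples.

\subsection{Decoupling along level sets}

We write $\Ea$ for expectation over auxiliary randomness that is independent of the data.

\begin{theorem}[Decoupling]\label{thm:dec}
Let $1\le r\le T$. There are a number $\delta>0$ and a random triple $(L,H,w)$, taking finitely many values, with the following properties. Here $L\le T$ is an integer, $H:[T]\to[L]$ satisfies $|H(t+1)-H(t)|\le1$, and $w_S\ge0$ is a weight on each $r$-element set $S\subset[T]$.
\begin{itemize}
\item {\bf (P1).} $\Ea w_S=\binom Tr^{-1}$, and $w_S=0$ unless $H$ is constant on $S$.
\item {\bf (P2).} $\sum_{S\subset H^{-1}(j)}w_S\le\delta$ for every $j$, and $\delta\,\Ea L\le4$.
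\end{itemize}
There is one such construction in which $\delta\le r^2/T$ and $H$ consists of at most $r$ monotone pieces. There is another in which $\delta\le33r/T$.
\end{theorem}

The second construction needs a random Lipschitz path each of whose level sets contains a Bernoulli sample. We use the persistent random walk on a cycle, familiar from \citet{dhn}. Let $N\ge2$ and $\Lambda=2N$. Let $\{v_u\}_{u\in\Z}$ be the stationary chain on $\{-1,1\}$ that changes sign with probability $1/\Lambda$. Define $\psi_u\in\Z_\Lambda$ by $\psi_u-\psi_{u-1}=v_u$, where $\psi_0$ is uniform on the even residues and independent of $v$.

\begin{lemma}\label{lem:walk}
On an enlarged probability space, the set $\{t\in[T]:\psi_{2t}=0\}$ contains a set $\mathcal B$ that includes each $t\in[T]$ independently with probability $1/(e\Lambda)$.
\end{lemma}

\begin{proof}
Zeros of $\psi$ occur only at even times, and almost surely they occur arbitrarily far in the past. Put $\zeta_t=\mathbf 1(\psi_{2t}=0)$ and $\pi_t=\P(\zeta_t=1\mid\zeta_s,\,s<t)$. Let $R$ be the exit time from $(0,\Lambda)$ of the walk whose first step goes from $0$ to $1$. Suppose the last $s<t$ with $\zeta_s=1$ is $t-j$. By the Markov property and reflection symmetry, $\pi_t=\P(R=2j\mid R\ge2j)$. We claim that this is at least $1/(e\Lambda)$. We use $(1-1/\Lambda)^{\Lambda-1}\ge1/e$.

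If $2j\le\Lambda$, consider the path that goes $j$ steps out and $j$ steps back. It has $R=2j$ and probability $\Lambda^{-1}(1-1/\Lambda)^{2j-2}\ge1/(e\Lambda)$.

If $2j>\Lambda$, condition on the path up to time $2j-\Lambda$, assuming that it has not exited. Let $D$ be its distance to the endpoint toward which it is moving. Then $D$ is even and $2\le D\le\Lambda-2$. The event $R\ge2j$ requires a reversal in the next $D$ steps, so its conditional probability is at most $D/\Lambda$. On the other hand, for each $k\in\{0,\dots,D-1\}$, consider the path that goes $k$ steps forward, then $(\Lambda-D)/2$ steps backward, then forward to the endpoint. Before it arrives, its distance to that endpoint lies between $1$ and $(\Lambda+D)/2\le\Lambda-1$. It takes exactly $\Lambda$ steps and has two reversals. So the conditional probability of $R=2j$ is at least $D/(e\Lambda^2)$. Comparing the two bounds proves the claim.

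Now take independent uniform variables $V_t$ on $[0,1]$, and put $t$ in $\mathcal B$ when $\zeta_t=1$ and $V_t\le1/(e\Lambda\pi_t)$. Given $(\zeta_s,V_s)_{s<t}$, this has probability exactly $1/(e\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
{\bf Step I: the first construction.} Identify $S$ with the vector $(s_1<\dots<s_r)$, and let $\mathbf d=(1,-1,1,\dots)\in\Z^r$. These vectors are the integer points of a convex set. So the lines in direction $\mathbf d$ partition them into segments $S^1,\dots,S^L$ with $S^{j+1}=S^j+\mathbf d$. Let $\delta$ be the number of segments divided by $\binom Tr$. Choose a segment uniformly, and let $w_S=\delta$ on it and $w_S=0$ elsewhere. Then $\Ea w_S=\binom Tr^{-1}$ and $\delta\,\Ea L=1$.

The number $\delta$ is the fraction of sets that are last in their segment. For such a set, either $s_{i+1}-s_i\le2$ for some odd $i$, or $r$ is odd and $s_r=T$. By \eqref{eq:gap} and $\P(s_r=T)=r/T$, we get $\delta\le r^2/T$.

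Along the chosen segment, the $i$th coordinate sweeps an interval $R_i$. For odd $i$, we have $\max R_i=s_i^L<s_{i+1}^L=\min R_{i+1}$. For even $i$, we have $\max R_i=s_i^1<s_{i+1}^1=\min R_{i+1}$. So we may put $H(s_i^j)=j$, and extend $H$ by constants between and beyond these intervals. This function is $1$-Lipschitz with at most $r$ monotone pieces, and level $j$ contains exactly one weighted set.

{\bf Step II: the second construction.} If $T<4er$, take $L=\delta=1$, $H\equiv1$ and $w_S=\binom Tr^{-1}$. Otherwise let $N=\lfloor T/(2er)\rfloor\ge2$, so that $N\ge T/(3er)$. Take $\psi$ and $\mathcal B$ from Lemma \ref{lem:walk}. The size of $\mathcal B$ is binomial with mean $T/(2eN)\ge r$. An integer binomial mean is a median \citep{kaas}, so $q:=\P(|\mathcal B|\ge r)\ge1/2$. On this event, let $\mathcal S$ be a uniform $r$-element subset of $\mathcal B$; otherwise let $\mathcal S=\emptyset$. By exchangeability of $\mathcal B$, we have $\P(\mathcal S=S)=q\binom Tr^{-1}$ for every $r$-element set $S$.

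Let $\Theta$ be uniform on $\Z_N$ and independent of everything else, and put $\chi_t=\psi_{2t}/2+\Theta\in\Z_N$ for $t\in[T]$. Then $\chi=\Theta$ on $\mathcal S$. The law of $\psi$ is invariant under adding an even residue, so \emph{the path $\chi$ is independent of $\Theta$}. With $\dist$ denoting distance on the cycle, define
\[
H(t)=1+\dist(\chi_t,0),\qquad L=\lfloor N/2\rfloor+1\le N,\qquad w_S=q^{-1}\P(\mathcal S=S\mid\chi).
\]
The increments of $\chi$ lie in $\{-1,0,1\}$, so $H$ is $1$-Lipschitz. Property {\bf (P1)} follows from the facts just listed. Finally,
\[
\sum_{S\subset H^{-1}(j)}w_S\le q^{-1}\P\big(\dist(\Theta,0)=j-1\mid\chi\big)\le\frac4N=:\delta,
\]
and $\delta\le12er/T\le33r/T$.
\end{proof}

\subsection{Bounding the fluctuation}

Relabel $W$ as $[T]$ in increasing order. This preserves the Markov property and does not increase the coefficients $\rho_k$ or $\alpha_k$. Take either construction of Theorem \ref{thm:dec}, and let $k=r$ for the first and $k=\infty$ for the second. For fixed $(L,H,w)$, put
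\[
Y_j:=X_{H^{-1}(j)},\qquad F_j:=\sum_{S\subset H^{-1}(j)}w_S\{h_S(X_S)-\E h_S(X_S)\}.
\]
By {\bf (P1)}, $U-\E U=\Ea\sum_jF_j$. H\"older's inequality then gives
\begin{equation}\label{eq:holder}
\log\E e^{\lambda(U-\E U)}\le\Ea\log\E e^{\lambda\sum_jF_j}.
\end{equation}
Each $F_j$ is a centered function of $Y_j$. By {\bf (P2)} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:F}
|F_j|\le2M\delta,\qquad\Ea\sum_j\E F_j^2\le\delta\,\Ea\sum_Sw_S\Var h_S(X_S)=\delta\sigma^2.
\end{equation}
The sets $\{H\le j\}$ and $\{H\ge j+n\}$ are at distance at least $n$. Each alternation between them requires a step of $H$ between the values $j$ and $j+1$, and a monotone piece has at most one such step. Hence the ordinary mixing coefficients of $\{Y_j\}$ are at most $\rho_k(n)$ and $\alpha_k(n)$.

\begin{proof}[Proof of Theorem \ref{thm:bern}]
We may assume $\tau_k<\infty$. Since $H$ is $1$-Lipschitz, $H^{-1}(j)$ separates $\{H<j\}$ from $\{H>j\}$. By Lemma \ref{lem:standard}(i), $\{Y_j\}$ is a Markov chain, and $\rho(Y_j,Y_{j+\tau_k})\le1/2$. Apply Lemma \ref{lem:sum} to $\lambda F_j$. With \eqref{eq:holder} and \eqref{eq:F}, this gives
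\[
\log\E e^{\lambda(U-\E U)}\le4\tau_k\delta\lambda^2\sigma^2\qquad\text{for }|\lambda|\le(16M\tau_k\delta)^{-1}.
\]
One of the two constructions has $\tau_k\delta\le1/m$, which proves \eqref{eq:laplace}. Chernoff's bound with $\lambda=\pm mx/\{8(\sigma^2+2Mx)\}$ gives \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Extend $\{F_j\}$ by zeros. Apply Proposition \ref{prop:MPR} with $b=2M\delta$ and $n=\max(L,4)\le4L\le4T$. By \eqref{eq:holder} and $\delta\,\Ea L\le4$,
\[
\log\E e^{\lambda(U-\E U)}\le\frac{64C\lambda^2M^2\delta}{1-2C|\lambda|M\delta\log(4T)\log\log(4T)}
\]
whenever the denominator is positive. Since $\delta\le33/m$, Chernoff's bound finishes the proof.
\end{proof}

\subsection{Necessity of interlaced mixing}

\begin{proof}[Proof of Theorem \ref{thm:char}]
{\bf Step I: a test statistic.} Fix $A$, $B$ and a bounded centered $g=g(X_B)$. Let $U$ be a uniform average over some family of sets $S$ that lie in the union of the switching gaps. Call $S$ \emph{good} if it meets every switching gap, and let $q>0$ be the fraction of good sets. Take $h_S=\E(g\mid X_S)$ for good $S$, and $h_S=0$ otherwise. Then $\sigma^2\le q\|g\|_2^2$.

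A good set separates $A$ from $B$, so $\E(h_S\mid X_A)=\E(g\mid X_A)$ by Lemma \ref{lem:standard}(i). Thus $\E(U\mid X_A)=q\,\E(g\mid X_A)$, and $\Var U\ge q^2\|\E(g\mid X_A)\|_2^2$. Taking the supremum over $g$, we obtain:
\begin{equation}\label{eq:test}
\text{if }\Var U\le v\sigma^2\text{ for all bounded kernels, then }\rho(X_A,X_B)^2\le v/q.
\end{equation}

{\bf Step II: part (i).} Suppose $\dist(A,B)\ge n+n'$. In each switching gap, take the point at distance $n$ from the end that belongs to $A$, and let $D$ be the set of these points. Then $\dist(A,D)\ge n$, $\dist(D,B)\ge n'$, and $\alt(A,D)=\alt(D,B)=\alt(A,B)$. Since $D$ separates $A$ from $B$, we have $\rho(X_A,X_B)\le\rho(X_A,X_D)\rho(X_D,X_B)$. Therefore $\rho_r(n+n')\le\rho_r(n)\rho_r(n')$, and (a) implies (b). Theorem \ref{thm:bern} shows that (b) implies (c). Expanding at $\lambda=0$ shows that (c) implies (d).

Assume (d), and let $\alt(A,B)\le r$ and $\dist(A,B)>rn$. Choose $r$ disjoint windows of $n$ times inside the switching gaps, with at least one in each gap. Let $W$ be their union. Every set with one point in each window is good, so $q\ge n^r/\binom{rn}r\ge e^{-r}$. By \eqref{eq:test}, $\rho_r(rn+1)^2\le Ke^r/(rn)$. This gives (a).

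{\bf Step III: part (ii).} Let $n\ge8K\log(2ek)$, $\alt(A,B)=k$ and $\dist(A,B)>n$. Let $W$ consist of $n$ times from each switching gap. Take the order $r=\lceil k\log(2k)\rceil$, which is at most $k\log(2ek)\le kn$. A uniform $S$ misses a given gap with probability at most $(1-1/k)^r\le1/(2k)$, so $q\ge1/2$. By \eqref{eq:test}, $\rho(X_A,X_B)^2\le2Kr/(kn)\le1/4$. The same $n$ works for fewer alternations, so $\tau_k\le n+1$.

{\bf Step IV: part (iii).} If $\dist(A,B)\ge3n$, place the window $\{x+n,\dots,x+2n-1\}$ in each switching gap $(x,y)$. These windows are separated, and $q=1$. So the variance bound gives $\rho_\infty(3n)^2\le K/n$.

Conversely, suppose $\tau_\infty<\infty$. Let $u_1,\dots,u_r$ be independent and uniform on $\Z_n$, and put $\chi_t=t+u_i\in\Z_n$ for $t\in W_i$. There is room to interpolate between the windows with increments in $\{-1,0,1\}$. Put $H=1+\dist(\chi,0)$. Among the sets with one point in each window, give weight $1/n$ to each of the $n$ sets on which $\chi$ is constant. Then $\Ea w_S=n^{-r}$, and each level has weight at most $\delta=2/n$. The proof of Theorem \ref{thm:bern} now gives \eqref{eq:laplace} with $m=n/(2\tau_\infty)$. The tail and variance bounds follow.
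\end{proof}

\subsection{Separating consecutive orders}

The chain in Theorem \ref{thm:hier} hides one random sign in every time interval. The sign can be recovered only from observations that cross the interval in short steps. We choose the step length so that a crossing needs at least $r$ steps, that is, $r+1$ observations.

\begin{proof}[Proof of Theorem \ref{thm:hier}]
{\bf Step I: the chain.} For each pair of integers $\nu=(a,b)$ with $a<b$, put
\[
\ell_\nu:=\Big\lfloor\frac{b-a}{r-1/2}\Big\rfloor,\qquad\text{so that}\quad(r-1)\ell_\nu<b-a.
\]
Take the following objects, all independent.
\begin{itemize}
\item Uniform signs $\varepsilon^\nu_t$ for $a<t\le b$. Put $Z_\nu=\varepsilon^\nu_b$. Extend them by $\varepsilon^\nu_t=1$ for $t\le a$ and $\varepsilon^\nu_t=Z_\nu$ for $t>b$.
\item For $u\in\Z$ and $i\in\N$, a stationary chain $\{\omega^{\nu,u,i}_t\}_t$ on $\{-1,1\}$ that changes sign with probability $1/4$. It is observed only for $u\le t\le u+\ell_\nu$.
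\end{itemize}
Define
\[
X^\nu_t:=\big(\varepsilon^\nu_t\,\omega^{\nu,u,i}_t:\ t-\ell_\nu\le u\le t,\ i\in\N\big),\qquad X_t:=(X^\nu_t)_\nu.
\]
Label the coordinates of $X_t$ by $(a-t,b-t,u-t,i)$. The label set is countable and does not depend on $t$. The construction is invariant under time shifts, so $\{X_t\}$ is strictly stationary.

To obtain $X^\nu_{t+1}$ from $X^\nu_t$, flip each surviving coordinate independently with probability $1/4$, multiply all of them by $\varepsilon^\nu_{t+1}\varepsilon^\nu_t$, and append fresh uniform signs. These inputs are independent of the past. So the $X^\nu$ are independent Markov chains, and $\{X_t\}$ is a Markov chain.

{\bf Step II: the bound on $\rho_r$.} Let $\dist(A,B)\ge n$ and $\alt(A,B)=k\le r$. By Lemma \ref{lem:standard}(ii), it suffices to treat one $\nu$, which we drop from the notation. For bounded $f=f(X^\nu_A)$ and $g=g(X^\nu_B)$,
\begin{equation}\label{eq:covsplit}
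\Cov(f,g)=\E\Cov(f,g\mid\varepsilon)+\Cov\big(\E(f\mid\varepsilon),\E(g\mid\varepsilon)\big).
\end{equation}
Every function of a sign is affine. So for one chain $\omega$, whether stationary or started from a point, $\rho(\omega_j,\omega_t)=2^{-(t-j)}\sd(\omega_j)/\sd(\omega_t)\le2^{-(t-j)}$. By Proposition \ref{prop:cond}, Lemma \ref{lem:standard}(ii) and the Cauchy--Schwarz inequality, the first term in \eqref{eq:covsplit} is at most $2^{1-n}\sd(f)\sd(g)$ in absolute value. We show that the second term vanishes.

Split $A$ into \emph{clusters} by cutting it wherever consecutive elements differ by more than $\ell$. No chain $\omega^{u,i}$ is observed in two clusters, and each has a law invariant under negation. Hence $\E(f\mid\varepsilon)=\Psi(\varepsilon_A)$ for a function $\Psi$ on $\{-1,1\}^A$ that is invariant under negating any cluster. By the Walsh expansion of $\Psi$, the variable $\E(f\mid\varepsilon)$ is a linear combination of products $\prod_{t\in D}\varepsilon_t$, where $D\subset A$ meets every cluster in an even number of points. The same holds for $g$, with sets $D'\subset B$.

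Two such products are uncorrelated unless they are the same nonconstant monomial in $\varepsilon_{a+1},\dots,\varepsilon_b$. Suppose this happens. Since $D$ and $D'$ are disjoint, neither meets the open interval $(a,b)$, and the monomial is $Z$. So some cluster of $A$ contains an odd number of points of $D\cap[b,\infty)$, and hence also a point of $(-\infty,a]$. Thus a cluster of $A$ extends from $(-\infty,a]$ to $[b,\infty)$. The same holds for $B$.

Let $I_0<\dots<I_k$ be the runs, and put $t_i=\min I_i$. Both sets have points in $(-\infty,a]$ and in $[b,\infty)$, so $t_1\le a$ and $t_k>b$. This is impossible if $k=1$. If $k\ge2$, the $k-1$ intervals $[t_i,t_{i+1}]$, $1\le i<k$, cover $[a,b]$. Each lies between $\max I_{i-1}$ and $\min I_{i+1}$, which are consecutive elements of $A$ or of $B$. If the interval overlaps $[a,b]$ in positive length, these two elements belong to the crossing cluster, so they differ by at most $\ell$. Hence $b-a\le(k-1)\ell\le(r-1)\ell$, a contradiction. This proves $\rho_r(n)\le2^{1-n}$, and so $\tau_r\le2$.

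{\bf Step III: the kernel.} For states $x,y$, a pair $(a,b)$, and $1\le d\le\ell_{(a,b)}$, let
\[
\Pi_{a,b,d}(x,y):=2^d\lim_{N\to\infty}\frac1N\sum_{i\le N}x(a,b,0,i)\,y(a-d,b-d,-d,i),
\]
with value $0$ if the limit does not exist. If $t-s=d$, the strong law gives $\Pi_{a,b,d}(X_s,X_t)=\varepsilon^\nu_s\varepsilon^\nu_t$ almost surely, where $\nu=(s+a,s+b)$. If $t-s\ne d$, the two factors come from different $\nu$, and the limit is $0$. It is also $0$ for two independent stationary states.

Say that $y$ \emph{follows $x$ at lag $d$} if $\Pi_{0,rd,d}(x,y)\ne0$. For $S=\{s_0<\dots<s_r\}$, this relation almost surely recovers the order and the lags of the unordered observations $X_S$. Let
\[
\mathcal R(S):=\Big\{\nu=(a,b):\ s_0\le a<b\le s_r,\ \ \ell_\nu\ge\max_i(s_{i+1}-s_i)\Big\}.
\]
For $\nu\in\mathcal R(S)$, we have $Z_\nu=\prod_{i<r}\varepsilon^\nu_{s_i}\varepsilon^\nu_{s_{i+1}}$. This is a product of values of $\Pi$ whose indices involve only times relative to $s_0$. So there is a symmetric Borel kernel $h$, not depending on time, with
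\[
h(X_S)=\sign\Big(\sum_{\nu\in\mathcal R(S)}Z_\nu\Big)\quad\text{almost surely, for every }S.
\]
We set $h=0$ unless there is exactly one ordering of its arguments, with exactly one choice of lags, in which each argument follows the previous one. Then $\theta(h)=0$. By symmetry of the signs, $\E h(X_S)=0$ as well.

{\bf Step IV: the variance.} Let $\Sigma=\sum_{1\le a<b\le T}Z_{(a,b)}$, so that $\|\Sigma\|_2\le T$. For $S\subset[T]$, Khintchine's inequality gives
\[
\E\{h(X_S)\Sigma\}=\E\Big|\sum_{\nu\in\mathcal R(S)}Z_\nu\Big|\ge\sqrt{|\mathcal R(S)|/3}.
\]
Put $\eta=1/(10r^2)$. As $T\to\infty$, the fraction of sets $S$ with $|s_i-iT/r|\le\eta T$ for all $i$ stays bounded away from zero. The lags of such a set are at most $(1/r+2\eta)T$, and $1/r+2\eta\le(1-4\eta)/(r-1/2)$. So $\mathcal R(S)$ contains every integer pair $(a,b)$ with $a$ and $T-b$ in $[\eta T,2\eta T]$. For large $T$, it therefore has at least $(\eta T-1)^2$ elements.

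Thus $\E(U_T\Sigma)\ge c_rT$ for some $c_r>0$ and all large $T$, and $\Var U_T\ge c_r^2$. Since $|U_T|\le1$, it cannot converge to $0$ in probability.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:cond}}

\begin{proof}
Let $\dist(A,B)\ge n$, with runs $I_0<\dots<I_k$. Put $c_i=\max I_i$ and $\cG_i=\sigma(X_t:t\le c_i)$, and let $\cG_{-1}$ be trivial. Write $\Delta_i=\E(\cdot\mid\cG_i)-\E(\cdot\mid\cG_{i-1})$. For bounded $f=f(X_A)$ and $g=g(X_B)$,
\[
\Cov(f,g)=\sum_{i=0}^k\E(\Delta_if\,\Delta_ig).
\]
Suppose $I_i\subset A$. If $i=k$, then $\Delta_ig=0$. Otherwise let $b=\min I_{i+1}\ge c_i+n$ and $G=\E(g\mid X_t,\,t\le b)$. By the Markov property, $G$ is a function of $X_b$ and of $\cG_{i-1}$-measurable variables. Given $\cG_{i-1}$, the chain has law $\P(\cdot\mid X_{c_{i-1}})$, or $\P$ if $i=0$. Under that law, $\E(g\mid\cG_i)$ is the conditional expectation of $G$ given $X_{c_i}$. Therefore
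\[
\|\Delta_ig\|_2\le\bar\rho(n)\,\|G-\E(G\mid\cG_{i-1})\|_2\le\bar\rho(n)\,\|\Delta_ig+\Delta_{i+1}g\|_2,
\]
where the last step uses $b\le c_{i+1}$. The indices $i$ with $I_i\subset A$ are two apart, so orthogonality gives $\sum_{i:I_i\subset A}\|\Delta_ig\|_2^2\le\bar\rho(n)^2\Var g$. These indices thus contribute at most $\bar\rho(n)\sd(f)\sd(g)$ to the covariance. Exchanging the roles of $f$ and $g$ handles the other indices, and proves the first inequality.

If $f$ and $g$ are indicators, then $0\le G\le1$. The same conditioning gives $\E|\Delta_ig|\le2\bar\alpha(n)$ when $I_i\subset A$, while $|\Delta_if|\le1$. By symmetry, each of the $k$ terms with $i<k$ is at most $2\bar\alpha(n)$ in absolute value. This proves the second inequality.
\end{proof}

\section{Proof of Proposition \ref{prop:AR}}

The argument is a discrete-time form of the local and reverse Poincar\'e inequalities of \citet{bgl}. See \citet{ps} for a related use of local Poincar\'e inequalities.

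\begin{proof}
The stationary solution exists and is square integrable, because \eqref{eq:AR} is a contraction in $L^2$. Let $Qf(x)=\E f(F(x)+\xi_0)$ and $Vf=Q(f^2)-(Qf)^2$. Write $|\nabla u|$ for the local Lipschitz constant of $u$.

For bounded $f$, the map $y\mapsto\E f(y+\xi_0)$ is $C^1$, with gradient $-\Cov(f(y+\xi_0),\nabla\log q(\xi_0))$. By the Cauchy--Schwarz inequality, its squared norm is at most $J\Var f(y+\xi_0)$. If $f$ is also Lipschitz, the gradient equals $\E\nabla f(y+\xi_0)$. So for bounded $f$ and bounded Lipschitz $u$,
\begin{equation}\label{eq:grad}
Vu\le\kappa\,Q|\nabla u|^2,\qquad|\nabla Qu|^2\le a^2Q|\nabla u|^2,\qquad|\nabla Qf|^2\le a^2J\,Vf.
\end{equation}

Fix $t$ and a bounded $f$. Work either under $\P(\cdot\mid X_s=x)$ with $0\le k<t-s$, or under $\P$ with all $k\ge0$. Put $u_k=Q^kf$ and $D_k=\E\,Vu_k(X_{t-k-1})$. The martingale decomposition gives
\[
\Var f(X_t)=\sum_kD_k,\qquad\Var u_n(X_{t-n})=\sum_{k\ge n}D_k.
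\]
In the stationary case there is no remainder, since the Lipschitz constant of $u_k$ tends to zero. For $k\ge n\ge1$, the three inequalities in \eqref{eq:grad} give in turn
\[
D_k\le\kappa\,\E|\nabla u_k|^2(X_{t-k})\le\kappa a^{2(n-1)}\E|\nabla u_{k-n+1}|^2(X_{t-k+n-1})\le\kappa Ja^{2n}D_{k-n}.
\]
Summing over $k$ yields $\bar\rho(n)\le\sqrt{\kappa J}\,a^n$. Proposition \ref{prop:cond} then gives the bound on $\rho_\infty$.

For $0\le f\le1$, the function $Q^nf$ is Lipschitz with constant $a^n\sqrt J/2$. Hence $\beta(n)\le\frac12a^n\sqrt J\,\E|X_0-X_0'|$, where $X_0'$ is an independent copy of $X_0$. By stationarity and the Poincar\'e inequality, $\E|X_0-X_0'|^2\le a^2\E|X_0-X_0'|^2+2p\kappa$. This gives the bound on $\beta$.
\end{proof}

\section{Auxiliary lemmas}

The first lemma collects two standard facts. The second fact is due to \citet{cf}; see also \citet{bradley05}.

\begin{lemma}\label{lem:standard}
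(i) Let $\{X_t\}$ be a Markov chain, and let $A,B,D$ be disjoint finite sets. Suppose $D$ separates $A$ from $B$, meaning that a point of $D$ lies between any point of $A$ and any point of $B$. Then $X_A$ and $X_B$ are conditionally independent given $X_D$.

(ii) If the pairs $(Y_i,Z_i)$, $i\in\N$, are independent, then $\rho((Y_i)_i,(Z_i)_i)=\sup_i\rho(Y_i,Z_i)$.
\end{lemma}

The next lemma is a time-inhomogeneous form of the inequalities of \citet{lezaud}, \citet{paulin} and \citet{jiang}. The level-set chain is not homogeneous, so we include a proof.

\begin{lemma}\label{lem:sum}
Let $Y_1,\dots,Y_L$ be a Markov chain, and let $\tau\in\N$ satisfy $\rho(Y_j,Y_{j+\tau})\le1/2$ for all $j$. Let $F_j$ be a centered function of $Y_j$ with $|F_j|\le1/(8\tau)$. Then
\[
\log\E e^{\sum_jF_j}\le4\tau\sum_j\E F_j^2.
\]
\end{lemma}

\begin{proof}
First let $\tau=1$, and let $Y_0$ be a constant. Define
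\[
u_j=\E\big(e^{\sum_{k>j}F_k}\mid Y_j\big),\qquad m_j=\E u_j,\qquad d_j=u_j/m_j-1,\qquad v_j=e^{F_j}(1+d_j).
\]
Put $\epsilon_j=\|d_j\|_2$ and $s_j=\|F_j\|_2$. By the Markov property, $u_{j-1}=m_j\E(v_j\mid Y_{j-1})$. Since $\E d_j=0$,
\[
\frac{m_{j-1}}{m_j}=\E v_j=\E e^{F_j}+\E\{(e^{F_j}-1)d_j\}\le1+s_j^2+e^{1/8}s_j\epsilon_j.
\]
Also $\E v_j\ge e^{-1/8}$ and $\sd(v_j)\le\|v_j-1\|_2\le e^{1/8}(s_j+\epsilon_j)$. Therefore
\[
\epsilon_{j-1}\le\frac{\sd(v_j)}{2\,\E v_j}\le\frac23(s_j+\epsilon_j).
\]
Since $\epsilon_L=0$, the triangle inequality in $\ell^2$ gives $\sum_j\epsilon_j^2\le4\sum_js_j^2$. Since $m_L=1$, we conclude that $\log m_0\le(1+2e^{1/8})\sum_js_j^2\le4\sum_js_j^2$.

For general $\tau$, apply this to $\tau F_j$ along each residue class modulo $\tau$, and combine the classes by H\"older's inequality.
\end{proof}

\end{document}
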